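# The Exact Complexity of Teaching Learners with Restricted Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the teaching model of Balbach and Zeugmann, a learner may only move from its current hypothesis to a neighboring one. Teaching can take place with feedback, finitely without feedback, or in the limit without feedback. Deciding teachability was known to be NP-hard for finite classes and impossible for infinite ones.

We determine the complexity of all these problems. For finite classes, teachability is PSPACE-complete under each of the three notions. Without feedback this holds even for targets known to be teachable with feedback. Moreover, the lack of feedback can raise the teaching time from linear to exponential in the total number of instances and hypotheses. For computably presented infinite classes, finite teachability without feedback is $\Pi^0_4$-complete, teachability with feedback is $\Pi^1_1$-complete, and teachability in the limit without feedback is $\Sigma^1_2$-complete.

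## 1. Introduction

A basic task in algorithmic teaching is to choose examples that lead every learner from a given family to a target concept. Shinohara and Miyano [14] and Goldman and Kearns [7] studied this task for consistent learners. There, every concept over a finite instance space can be taught, and the computational difficulty lies in minimizing the number of examples. The same is true of more recent models such as non-clashing teaching (see Ganian et al. [6]). For infinite classes, Caro [3] proved undecidability results concerning the teaching dimension.

Balbach and Zeugmann [1] restricted the learners' mind changes by a neighborhood relation (see also their survey [2]). In their model even a concept from a finite class may be unteachable. They showed that their three notions of teaching form a strict hierarchy [1, Theorem 7], that teachability is NP-hard under each notion [1, Theorem 8], and that it is undecidable for infinite classes [1, Theorem 9]. Chen et al. [5] later studied feedback for consistent learners with local preferences, and named this NP-hardness as a key difference between the two models. We know of no subsequent improvement of these hardness results.

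Our main result, Theorem 7, replaces NP-hardness by PSPACE-completeness for all three notions. It also shows that deciding whether feedback is indispensable for a teachable target is PSPACE-complete. Two different reductions are used. With feedback, teaching is a game of polynomial length. Here we follow [1] in representing literals by instances, and let the learner play the universal quantifiers of a formula. Without feedback there is no alternation. The hardness then comes from the need to repeat examples exponentially often in a carefully chosen order.

The closest precursor of the second reduction is the proof by Krötzsch, Masopust, and Thomazo [8] that universality is PSPACE-complete for partially ordered automata with deterministic self-loops. From it we take the idea of enforcing an exponentially long word that carries a computation. In their automata, however, the letter read selects the next state. In the teaching model a repeated example only determines *whether* the learner moves, not *where*. A different construction is therefore needed.

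Finally, we sharpen the comparison of the three notions. In [1, Facts 3 and 4], a teacher without feedback needs exponentially many examples because exponentially many different strings must be excluded. We obtain an exponential gap with only linearly many instances and hypotheses altogether. For infinite classes we show that the three notions are complete for three different levels of the arithmetical and analytical hierarchies.

## 2. Preliminaries

A *concept* is a subset of a nonempty *instance space* $X$. A class $\mathcal C=\{\mathcal C_r\mid r\in R\}$ is given by a set $R$ of *hypotheses* and a function $\gamma\colon R\times X\to\{0,1\}$, where $\mathcal C_r=\{x\mid\gamma(r,x)=1\}$. We are also given an initial hypothesis $h_0$ and a relation $\nu\subseteq R\times R$. If $(r,s)\in\nu$, we call $s$ a *successor* of $r$. The set $Nb(r)$ consists of $r$ and its successors.

Fix a target $c^*\in\mathcal C$. Teachers label their examples according to $c^*$, so we identify an example with its instance. Let $E_r=\mathcal C_r\triangle c^*$, and call $r$ *correct* if $E_r=\emptyset$. If $S$ is the set of examples presented so far, including the current one, then the *error* of $r$ is $|E_r\cap S|$. As in [1], the inconsistent examples form a set. A repeated example thus counts only once, although it may cause another mind change.

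DEFINITION 1. *A $\nu$-learner maps finite sequences of examples to hypotheses. It starts with $h_0$. If it holds $h$ and receives $x$, then*

(1) *it keeps $h$ if $x\notin E_h$,*

(2) *it chooses a hypothesis of least error in $Nb(h)$ if $x\in E_h$.*

*The learner is* strict *if it keeps $h$ whenever $h$ itself has least error in $Nb(h)$.*

The formal definition in [1] allows a change to an equally good hypothesis, whereas the accompanying discussion and the NP-hardness proof assume strict learners. All our results hold under both readings. The upper bounds apply to either one. In the constructions, the teachers succeed on all $\nu$-learners, and the learners that defeat a teacher are strict.

DEFINITION 2. *The target is*

(1) teachable with feedback *if some teacher, choosing each example after seeing all previous hypotheses, leads every learner to a correct hypothesis;*

(2) teachable in the limit without feedback *if one infinite sequence of examples leads every learner to a correct hypothesis;*

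(3) finitely teachable without feedback *if one finite sequence does so.*

*A class is teachable in one of these senses if all its concepts are.*

A correct hypothesis is never abandoned, so reaching one is the same as converging to one. Clearly (3) implies (2), and (2) implies (1). Against a fixed teacher, every sequence of moves permitted by Definition 1 is realized by some learner. We may therefore describe learners move by move.

We begin with the upper bounds for finite classes. As in [1], these are given by the 0-1 tables of $\gamma$ and $\nu$.

THEOREM 1. *Let $X$ and $R$ be finite.*

(1) *If $c^*$ is teachable with feedback, then $(|X|+1)|R|$ examples suffice.*

(2) *If $c^*$ is teachable in the limit without feedback, then it is finitely teachable without feedback, and $(|X|+1)2^{|R|}$ examples suffice.*

(3) *For each notion, teachability can be decided in polynomial space.*

*Proof.* With feedback, teaching is a finite reachability game on the positions $(S,h)$. A teacher who always minimizes the worst-case number of remaining rounds never repeats a position. Since $S$ only grows, it takes at most $|X|+1$ values during a play. This proves (1). It also puts the problem in alternating polynomial time, which equals PSPACE [4].

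Now fix a successful infinite sequence. The finite runs of learners on it that contain no correct hypothesis form a finitely branching tree without an infinite path. By König's lemma this tree is finite, so a finite prefix is already successful.

Associate with each finite sequence the pair $(S,B)$, where $B$ is the set of hypotheses that learners can hold after it. This pair and the next example determine the next pair. A shortest successful sequence repeats no pair, which gives the bound in (2). Guessing the sequence while storing only the current pair takes nondeterministic polynomial space, which also equals PSPACE [12]. ∎

## 3. Finding Teachers With Feedback

In this section and the next, the target is $c^*=\emptyset$ and is represented by $r^*$. Thus $E_r=\mathcal C_r$ for all $r$. We call a presentation of a class *simple* if $(R,\nu)$ is acyclic and different hypotheses represent different concepts.

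FACT 2. *Teachability with feedback is PSPACE-hard, even for simple presentations.*

*Proof.* We reduce from the PSPACE-complete problem [15] of deciding the truth of
$$\Phi=Q_1v_1\cdots Q_nv_n\,(K_1\wedge\dots\wedge K_m).$$
We may assume that $Q_1=\exists$ and that the clauses are distinct sets of exactly three literals. The instances are the $2n$ literals and $z_1,z_2,z_3,t_1,\dots,t_m,y$. The intended meaning of presenting a literal is that it is false.

For each variable there is a layer $L_i$ of hypotheses. If $Q_i=\exists$, the layer has one member, representing $\{v_i,\bar v_i\}$. If $Q_i=\forall$, it has two members, representing $\{v_i\}$ and $\{\bar v_i\}$. The member of $L_1$ is $h_0$. The complete presentation is as follows.

| hypothesis | concept | successors |
|---|---|---|
| member of $L_i$, $i<n$ | as above | all members of $L_{i+1}$ |
| member of $L_n$ | as above | $k_1,\dots,k_m$ |
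| $k_j$ | $\{z_1,z_2,z_3,t_j\}$ | $k'_j$ |
| $k'_j$ | $K_j$ | $f$ |
| $f$ | $\{y\}$ | $f'$ |
| $f'$ | $\{t_1,\dots,t_m\}$ | $r^*$ |
| $r^*$ | $\emptyset$ | none |

It is simple and can be computed in polynomial time.

Let $\Phi$ be true. In an existential layer the teacher chooses the value of $v_i$ according to a winning strategy and presents the false literal. In a universal layer the teacher observes the hypothesis $\{\ell\}$, regards $\ell$ as false, and presents it. In both cases the current hypothesis has error 1 and its successors have error 0, so the learner advances.

The learner thus reaches some $k_j$. The assignment satisfies $K_j$, so $k'_j$ has error at most 2. After the examples $z_1,z_2,z_3$ the learner therefore holds $k'_j$. A literal of $K_j$, followed by $y$ and $t_1$, now leads it through $f$ and $f'$ to $r^*$.

Let $\Phi$ be false, and fix any teacher. We describe a strict learner together with an assignment. We maintain that the remaining quantified formula is false, and that the false literal of $v_i$ has been presented once $L_i$ has been left.

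When the learner leaves an existential layer, the current example is a literal of that layer, and we make it false. When it is about to enter a universal layer, we choose a value that keeps the remaining formula false. Let $\ell$ be the resulting false literal. The learner enters $\{\ell\}$ if this is permitted, and then it can leave only on the example $\ell$. If this is not permitted, then $\{\ell\}$ has larger error than the other member of the layer, so $\ell$ has already been presented. In both cases the invariant is preserved. On leaving $L_n$, the learner chooses a $k_j$ with $K_j$ false, if this is permitted.

Suppose this learner reaches $r^*$. Being strict, it leaves $f$ only when $f'$ has error 0. Hence no $t_j$ has been presented up to that round. It follows that all $k_j$ had equal error when $L_n$ was left, so the learner did choose a false clause $K_j$. While it held $k_j$, the error of $k_j$ was at most 3 and that of $k'_j$ was exactly 3. It therefore could not have left $k_j$, a contradiction. ∎

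In [1], one reduction serves all three notions. For PSPACE-hardness this is impossible unless NP = PSPACE. To see this, consider teachers with feedback who must introduce new examples in an order fixed in advance. For a given order, the game has at most $(|X|+1)|R|$ positions and can be solved in polynomial time. The existence of a successful order is thus in NP. It is implied by teachability without feedback, and it implies teachability with feedback. A common reduction would therefore also be a reduction to this problem in NP.

## 4. Finding Teachers Without Feedback

Suppose that the teacher only repeats earlier examples. Then all errors stay fixed. A learner waits for an example from a certain set and then moves to one of its best successors. We first describe such behavior by formulas and show that their satisfiability is PSPACE-hard. Afterwards we translate the formulas into teaching problems.

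DEFINITION 3. *A* specification *over an alphabet $\Sigma$ is a list $F_0,\dots,F_m$, $m\ge1$, of nonempty conjunctions of* terms. *The only term of $F_0$ is the special term $\bot$, with label $\emptyset$. For $i\geq 1$, each term of $F_i$ has a nonempty* label *$A\subseteq\Sigma$ and is either a* box *$[A]F_j$ with $0\le j<i$ or a* diamond *$\langle A\rangle F_j$ with $1\le j<i$.*

*No word satisfies $\bot$. If $w\in\Sigma^*$ contains a letter of $A$, then $w$ satisfies $[A]F_j$, and likewise $\langle A\rangle F_j$, iff the suffix after the first such letter satisfies $F_j$. If $w$ contains no letter of $A$, it satisfies the box but not the diamond.*

*A word satisfies the specification if it satisfies $F_m$. The* size *is the total number of terms in the list.*

We write nested expressions freely. Each argument of a box or diamond is then an entry of the list, and a named expression is entered only once. We omit the braces of singleton labels and use exponents for repeated operators.

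These next-occurrence operators are familiar from the turtle programs of Schwentick, Thérien, and Vollmer [13]. For the related temporal logic without shared subformulas, satisfiability is NP-complete (see Lodaya and Pandya [9]). Our construction depends on the sharing, and it must do without disjunction and negation.

Let $a_0,\dots,a_n\in\Sigma$ be distinct. A word is *$0$-regular* if it contains $a_0$ exactly twice. For $j\ge1$, it is *$j$-regular* if it is $(j-1)$-regular and its projection onto $\{a_{j-1},a_j\}$ is
$$(a_{j-1}\,a_j\,a_j\,a_j\,a_{j-1}\,a_j)^{2^{j-1}}.$$
A $j$-regular word contains $a_j$ exactly $2^{j+1}$ times. Such words exist: start with $a_0a_0$, and at stage $j$ insert alternately three copies and one copy of $a_j$ after the occurrences of $a_{j-1}$.

The uneven spacing makes it possible to test parity. Define
$$
\begin{aligned}
\mathit{Odd}_0&=\langle a_0\rangle[a_0]\bot,\\
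\mathit{Odd}_j&=\langle a_j\rangle[a_j]\bigl(\mathit{Odd}_{j-1}\wedge[a_j]^2\mathit{Odd}_{j-1}\bigr)\qquad(j\ge1),\\
\mathit{Even}_j&=[a_j]\mathit{Odd}_j .
\end{aligned}
$$

FACT 3. *A suffix of a $j$-regular word satisfies $\mathit{Odd}_j$ iff it contains $a_j$ an odd number of times. It satisfies $\mathit{Even}_j$ iff this number is even.*

*Proof.* The second statement follows from the first, which we prove by induction. The term $\mathit{Odd}_0$ says that $a_0$ occurs exactly once, which settles $j=0$.

Let $j\ge1$. Consider a suffix that starts directly after an occurrence of $a_j$ and contains $k$ copies of $a_j$. By the definition of $j$-regularity, it contains an odd number of copies of $a_{j-1}$ iff $4\nmid k$. By induction, it satisfies $\mathit{Odd}_{j-1}$ iff $4\nmid k$.

Now take any suffix, and let it contain $\ell$ copies of $a_j$. The term $\mathit{Odd}_j$ fails for $\ell=0$ and holds for $\ell=1$. For $\ell\in\{2,3\}$ it holds iff $4\nmid\ell-2$. For $\ell\ge4$ it holds iff $4\nmid \ell-2$ and $4\nmid\ell-4$. In every case it holds iff $\ell$ is odd. ∎

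The parity test of one level can enforce regularity at the next. A *$j$-mark* of a word is a suffix that starts directly after the first, third, fifth, … occurrence of $a_j$. Let $\Psi$ be any nonempty conjunction of boxes and diamonds, and put $G_n=\Psi$. For $1\le j\le n$, let $B_j=\{a_{j-1},a_j\}$ and
$$
\begin{aligned}
\mathit{Check}_j&=\bigwedge_{k=1}^{3}\langle B_j\rangle^k\mathit{Odd}_{j-1}\ \wedge\ \bigwedge_{k=4}^{5}\langle B_j\rangle^k\mathit{Even}_{j-1}\ \wedge\ [B_j]^6\mathit{Odd}_{j-1},\\
G_{j-1}&=\mathit{Check}_j\wedge\langle a_j\rangle G_j\wedge\langle a_j\rangle^3G_j .
\end{aligned}
$$
Finally, let
$$\mathit{Clock}_n(\Psi)=\langle a_0\rangle\mathit{Odd}_0\ \wedge\ \langle a_0\rangle G_0\ \wedge\ \bigwedge_{j=1}^n\langle B_j\rangle\mathit{Odd}_{j-1}.$$
Each level contributes a constant number of terms. So this specification has $O(n)$ terms in addition to those needed for $\Psi$.

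FACT 4. *A word satisfies $\mathit{Clock}_n(\Psi)$ iff it is $n$-regular and all its $n$-marks satisfy $\Psi$.*

*Proof.* We show by induction on $j$ that $w$ satisfies the first $j+2$ terms of $\mathit{Clock}_n(\Psi)$ iff $w$ is $j$-regular and all its $j$-marks satisfy $G_j$. For $j=0$, the first term says that $a_0$ occurs exactly twice, and the second that the only $0$-mark satisfies $G_0$.

Let $j\ge1$. Both sides of the equivalence imply that $w$ is $(j-1)$-regular, so assume this. Write $a=a_{j-1}$ and $b=a_j$. Passing an $a$ changes the parity of the number of remaining copies of $a$, and passing a $b$ does not. This number is even for $w$ and odd for each $(j-1)$-mark.

By Fact 3, the term $\langle B_j\rangle\mathit{Odd}_{j-1}$ therefore says that the projection of $w$ onto $B_j$ begins with $a$. Likewise, a $(j-1)$-mark satisfies $\mathit{Check}_j$ iff its projection either equals $bbbab$ or begins with $bbbaba$. Taken together, over all $(j-1)$-marks, these conditions say exactly that $w$ is $j$-regular.

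In a $j$-regular word, the $j$-marks are precisely the suffixes that start after the first or third $b$ of a $(j-1)$-mark. Hence the last two terms of $G_{j-1}$ hold at all $(j-1)$-marks iff $G_j$ holds at all $j$-marks. ∎

FACT 5. *Satisfiability of specifications is PSPACE-hard.*

*Proof.* Fix a deterministic polynomial-space Turing machine deciding a PSPACE-complete language, and an input. We use the usual tableau encoding. The configuration at time $t$ is a map $c_t\colon\{0,\dots,\ell+1\}\to\Gamma$, where $\Gamma$ is a fixed alphabet, the state is written into the scanned cell, and cells $0$ and $\ell+1$ hold a border symbol. There is a fixed function $f$ such that
$$c_{t+1}(i)=f\bigl(c_t(i-1),c_t(i),c_t(i+1)\bigr)\qquad(1\le i\le\ell).$$
Halting configurations repeat forever. The machine halts in fewer than $2^n$ steps, where $n$ and $\ell$ are polynomial in the input length.

For $1\le i\le\ell$, let $D_i$ be the set of maps $\delta\colon\{i-1,i,i+1\}\to\Gamma$ that do not show the rejecting state and that assign the border symbol to $0$ and $\ell+1$ whenever these are in the domain. Let $D=\bigcup_iD_i$. A *window* of $c_t$ is a restriction of $c_t$ to three consecutive cells. A pair $(\delta,\delta')\in D_i\times D$ is a *conflict* if $\delta'(i)$ is defined and differs from $f(\delta(i-1),\delta(i),\delta(i+1))$.

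Let $\Sigma=\{a_0,\dots,a_n\}\cup D$, write $a=a_n$, and define
$$
\begin{aligned}
\Psi&=\bigwedge_{i=1}^{\ell}\langle D_i\cup\{a\}\rangle\mathit{Odd}_n\ \wedge\bigwedge_{(\delta,\delta')\text{ a conflict}}[\{\delta,a\}]\,[a]^2\,[\{\delta',a\}]\,\mathit{Even}_n,\\
F&=\mathit{Clock}_n(\Psi)\ \wedge\bigwedge_{\delta\in D\text{ not a window of }c_0}[a]\,[\{\delta,a\}]\,\mathit{Even}_n .
\end{aligned}
$$
This specification can be computed in polynomial time. We show that it is satisfiable iff the machine accepts.

In an $n$-regular word, let *slot* $k$, for $1\le k\le2^{n+1}$, be the part between the $k$-th $a$ and the next $a$ or the end of the word. By Fact 3, a suffix preceded by exactly $k$ copies of $a$ satisfies $\mathit{Odd}_n$ iff $k$ is odd, and $\mathit{Even}_n$ iff $k$ is even. The $n$-marks start at the beginnings of the odd slots.

Suppose $w$ satisfies $F$. By Fact 4, $w$ is $n$-regular and $\Psi$ holds at the beginning of every odd slot. This has the following consequences.

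1. Every odd slot contains a letter of every $D_i$. Otherwise the corresponding diamond would lead to the following even slot.
2. If $k$ is odd, $\delta$ occurs in slot $k$, and $\delta'$ occurs in slot $k+2$, then $(\delta,\delta')$ is not a conflict. Otherwise the four boxes would lead into the odd slot $k+2$.
3. Every letter of $D$ in slot 1 is a window of $c_0$, by the last terms of $F$.

We claim that for $t<2^n$ the letters of $D$ in slot $2t+1$ are exactly the windows of $c_t$. For $t=0$ this follows from 3 and 1. If it holds for $t$, then by 2 every letter of $D$ in slot $2t+3$ is a window of $c_{t+1}$, and by 1 all these windows occur. This proves the claim. Since no letter of $D$ shows the rejecting state, the machine accepts.

Conversely, suppose the machine accepts. Take an $n$-regular word over $\{a_0,\dots,a_n\}$. Insert the windows of $c_t$ into slot $2t+1$, and insert *all* letters of $D$ into every even slot. The diamonds of $\Psi$ hold at every $n$-mark, and the last terms of $F$ hold as well.

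It remains to check the term of a conflict $(\delta,\delta')$ at the beginning of slot $k=2t+1$. If one of its four boxes finds no letter, the term holds. Otherwise there are two cases.

*Case* 1. *$\delta$ occurs in slot $k$.* The first three boxes lead to the beginning of slot $k+2$. As $\delta$ is a window of $c_t$, the letter $\delta'$ is not a window of $c_{t+1}$. So the fourth box leads to the beginning of slot $k+3$.

*Case* 2. *$\delta$ does not occur in slot $k$.* The first three boxes lead to the beginning of slot $k+3$. This slot contains $\delta'$, so the fourth box passes no further $a$.

In both cases $\mathit{Even}_n$ holds. By Fact 4, the word satisfies $F$. ∎

We now return to teaching. The teacher will be forced to begin by presenting enough examples to fix the errors. Next comes a word over $\Sigma$, on which the learners follow the terms of the specification. A new example $y$ finally separates the learners waiting at boxes from those waiting at diamonds.

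FACT 6. *From a specification of size $N$ over $\Sigma$ one can compute in polynomial time a simple presentation with $|X|+|R|=O(N+|\Sigma|)$ such that:*

(1) *If the specification is satisfiable, then $c^*$ is finitely teachable without feedback.*

(2) *Every finite sequence that teaches $c^*$ to all strict learners has a subsequence satisfying the specification.*

(3) *In any case, $c^*$ is teachable with feedback using $O(N+|\Sigma|)$ examples.*

*Proof.* Let the specification be $F_0,\dots,F_m$. Different occurrences of a term are treated as different terms. Put
$$M=|\Sigma|+2N,\qquad\lambda_i=M-2(m-i)\quad(0\le i\le m).$$
The instance space is the disjoint union of $\Sigma$, a set $P=\{p_1,\dots,p_M\}$, a set $U$ of size $M+1$, and $\{u,y\}$. Let $W=\Sigma\cup P$.

For each term $e$ of $F_i$ with label $A$, choose $P_e\subseteq P$ of size $\lambda_i-|A|$. Since $N>m$ and the labels in $F_m$ are nonempty, this size lies between 2 and $M-1$. There are at least $M\ge N$ subsets of each such size, so we can choose the sets $P_e$ pairwise distinct. In the following table, $e$ ranges over boxes and diamonds, and $0\le j<m$.

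| hypothesis | concept | successors |
|---|---|---|
| $h_0$ | $\{u\}$ | $h_1$ and all $b_x$ |
| $b_x$ for $x\in W$ | $\{x\}$ | none |
| $h_1$ | $U$ | $q$ and the terms of $F_m$ |
| $e=[A]F_j$ | $A\cup P_e\cup\{y\}$ | $g_j$ and the terms of $F_j$ |
| $e=\langle A\rangle F_j$ | $A\cup P_e\cup\{y\}$ | $d_j$ and the terms of $F_j$ |
| $\bot$ | $P_\bot\cup\{y\}$ | none |
| $q$ | $P\cup\{y\}$ | $g_0$ and $\bot$ |
| $g_j$ | $\{p_1,\dots,p_{\lambda_j}\}$ | $r^*$ |
| $d_j$ | $\{p_1,\dots,p_{\lambda_j+1}\}$ | none |
| $r^*$ | $\emptyset$ | none |

This presentation is simple and has the stated size. We call the $g_j$ *exits*. The hypotheses $b_x$, $d_j$, and $\bot$ are dead ends. The hypothesis $q$ behaves like an additional box $[P]\bot$ of $F_m$, and we count it as a box.

Assume that all of $W$ has been presented. Then $g_j$ has error $\lambda_j$ and $d_j$ has error $\lambda_j+1$. Every term of $F_i$ has error $\lambda_i$ before $y$ is presented, and $\lambda_i+1$ from then on. Since $\lambda_i\ge\lambda_j+2$ for $i>j$, a learner holding a box or diamond with label $A$ and argument $F_j$ has exactly the following options, whether it is strict or not.

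(a) Before $y$ has been presented, it stays on examples outside $A$. On an example in $A$ it must move. It may choose any term of $F_j$, and from a box it may also choose $g_j$.

(b) On the example $y$, it must move from a box to $g_j$. From a diamond it moves to $d_j$ or to any term of $F_j$.

Call the following sequence the *opening*: all of $W$, then $u$, then all of $U$. During $W$ every learner keeps $h_0$. On $u$ it moves to $h_1$, the only member of $Nb(h_0)$ with error 0. The successors of $h_1$ have error $M$, and their concepts are disjoint from $U$. The error of $h_1$ rises to $M+1$. So after the opening every learner holds $q$ or a term of $F_m$.

To prove (1), let $w$ satisfy $F_m$. Present the opening, then $w$, then $y$ and $p_1$. By (a) and Definition 3, throughout $w$ every learner holds an exit, or $q$, or a term satisfied by the remaining suffix of $w$. The only terms satisfied by the empty word are boxes. By (b), and since $y$ does not affect exits, every learner holds an exit after $y$. The example $p_1$ then moves it to $r^*$.

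To prove (3), present the opening. While the learner holds a diamond, present a letter of its label. By (a), the learner moves to a term of an earlier entry of the list. This term is not $\bot$, because no diamond has argument $F_0$. After at most $m$ such rounds the learner holds a box, and the examples $y,p_1$ complete the teaching.

To prove (2), fix a finite sequence that teaches all strict learners. It must contain $u$. All of $W$ must precede the first $u$, since otherwise a learner could move to a dead end $b_x$ with error 0. From the first $u$ on, $h_0$ and all $b_x$ have error 1. No member of $U$ can precede the first $u$, since otherwise strict learners would keep $h_0$ forever. Hence all strict learners move to $h_1$ on the first $u$.

The error of $h_1$ never exceeds $M+1$. Its successors have error $M$ before $y$ is presented and $M+1$ afterwards. So all of $U$ must be presented before the first $y$, and strict learners leave $h_1$ exactly in the round in which $U$ is completed. In that round they may choose $q$ or any term of $F_m$.

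Consider the first example from $P\cup\{y\}$ after that round. It exists, since a learner holding $q$ must move. It cannot belong to $P$, since by (a) that learner could then enter $\bot$. It is therefore the first occurrence of $y$. Let $w$ consist of the letters of $\Sigma$ presented between the completion of $U$ and this $y$. All other examples in this interval belong to $U\cup\{u\}$ and affect no term.

Suppose $w$ does not satisfy $F_m$. Let a learner choose a term of $F_m$ violated by $w$. Whenever a letter of the current label arrives, the remaining suffix of $w$ violates the argument $F_j$, and hence some term of $F_j$. By (a), the learner can move to that term. At the end of $w$ it holds a term violated by the empty word, that is, $\bot$ or a diamond. In the first case it is in a dead end. In the second it can enter one on $y$, by (b). This contradiction shows that $w$ satisfies $F_m$. ∎

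Combining Theorem 1 with Facts 2, 5, and 6 gives the main result.

THEOREM 7. *For each of the three notions of teaching, the following problem is PSPACE-complete:*

Instance: *A finite class with hypotheses $R$ and relation $\nu$, given by 0-1 tables, an initial hypothesis, and a target $c^*$.*

Question: *Is $c^*$ teachable to all $\nu$-learners?*

*This remains true if $(R,\nu)$ is acyclic and every concept has exactly one representation. For the two notions without feedback, it remains true if, in addition, $c^*$ is promised to be teachable with feedback. The same statements hold for strict learners.*

## 5. Comparison of the Teaching Models

We first compare teaching times on finite classes. By Theorem 1, a teacher without feedback never needs more than $2^{O(|X|+|R|)}$ examples. This is optimal up to the constant in the exponent, even where teaching with feedback is fast.

THEOREM 8. *For every $n\ge1$ there are a simple presentation with $|X|+|R|=O(n)$ and a target that is teachable with feedback using $O(n)$ examples. This target is also finitely teachable without feedback, but every teacher without feedback needs at least $2^{n+1}$ examples in the worst case.*

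*Proof.* Apply Fact 6 to $\mathit{Clock}_n(\mathit{Odd}_n)$ over $\{a_0,\dots,a_n\}$. This specification has size $O(n)$. By Facts 3 and 4, it is satisfied exactly by the $n$-regular words. Such words exist and have length at least $2^{n+1}$. ∎

We turn to infinite classes. Let $X=R=\mathbb N$ and $h_0=0$. An input is a pair of programs. Let $\mathit{TFIN}$, $\mathit{TLIM}$, and $\mathit{TFB}$ be the sets of inputs that compute total 0-1 functions $\gamma$ and $\nu$ for which the *whole class* is teachable finitely without feedback, in the limit without feedback, and with feedback, respectively. As in [1], teachers and learners need not be computable. Hardness refers to computable many-one reductions. In the constructions we identify other infinite decidable sets with $\mathbb N$.

FACT 9. *$\mathit{TFIN}\in\Pi^0_4$, $\mathit{TLIM}\in\Sigma^1_2$, and $\mathit{TFB}\in\Pi^1_1$.*

*Proof.* Totality of the programs is $\Pi^0_2$. Given totality, the statements "this finite run is permitted" and "this hypothesis is correct" are $\Pi^0_1$.

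Membership in $\mathit{TFIN}$ says that for every target there is a finite sequence such that every run on it is either not permitted or ends correctly. This is $\Pi^0_4$. Membership in $\mathit{TLIM}$ says that there is a function, mapping targets and round numbers to examples, such that every permitted infinite run contains a correct hypothesis. This is $\Sigma^1_2$.

A target is not teachable with feedback iff there is a set $Y$ of positions $(S,h)$ with the following properties. It contains $(\emptyset,h_0)$, it involves no correct hypothesis, and for each of its positions and each example some permitted move stays in $Y$. Indeed, such a set yields a learner defeating any given teacher. Conversely, if the target is not teachable, the positions from which no teacher succeeds form such a set. The conditions on $Y$ are arithmetical, so the complement of $\mathit{TFB}$ is $\Sigma^1_1$. ∎

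For the lower bounds we use the following consequence of Definition 1.

$(*)$ Let $Z$ be a set of incorrect hypotheses containing $h_0$. Suppose that in every round and for every $h\in Z$, some hypothesis of least error in $Nb(h)$ belongs to $Z$. Then some strict learner never leaves $Z$.

FACT 10. *$\mathit{TFIN}$ is $\Pi^0_4$-hard, even on inputs belonging to $\mathit{TLIM}$.*

*Proof.* Cofiniteness of recursively enumerable sets is $\Sigma^0_3$-complete [11]. Hence it is $\Pi^0_4$-hard to decide whether all members of a uniformly recursively enumerable sequence $V_0,V_1,\dots$ are cofinite. Given such a sequence, define the following presentation, where $k,n,s\in\mathbb N$.

| hypothesis | concept | successors |
|---|---|---|
| $h_0$ | $\emptyset$ | all $p_{k,n}$ and $q_{k,n}$ |
| $p_{k,n}$ | $\{t_k,u_k,u'_k\}$ | $q_{k,n}$, and each $r_{k,s}$ such that $n$ enters $V_k$ within $s$ steps |
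| $q_{k,n}$ | $\{t_k,g,x_{k,n}\}$ | $r_{k,0}$ |
| $r_{k,s}$ | $\{t_k\}$ | none |

Both $\gamma$ and $\nu$ are uniformly computable. The concept of $h_0$ needs no teaching. Those of $p_{k,n}$ and $q_{k,n}$ are taught by the single examples $u_k$ and $x_{k,n}$, respectively.

For the target $\{t_k\}$, the examples $g,t_k$ lead every learner to some $p_{k,n}$. After the further examples $u_k,u'_k$, it holds a correct hypothesis if $n\in V_k$, and $q_{k,n}$ otherwise. Presenting all $x_{k,n}$ with $n\notin V_k$ completes the teaching. So the class is always teachable in the limit, and it is finitely teachable if all $V_k$ are cofinite.

Suppose $V_k$ is not cofinite, and fix a finite sequence of examples for $\{t_k\}$. Choose $n\notin V_k$ such that $x_{k,n}$ does not occur in it. Let $Z$ consist of $h_0,p_{k,n},q_{k,n}$, and all $p_{k',i},q_{k',i},r_{k',i}$ with $k'\ne k$. In every round, $p_{k,n}$ has least error among the $p_{k,i}$, and $q_{k,n}$ has least error among the $q_{k,i}$. This verifies the condition of $(*)$ for $h_0$. For all other $h\in Z$ we have $Nb(h)\subseteq Z$. Hence the sequence fails. ∎

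FACT 11. *$\mathit{TFB}$ is $\Pi^1_1$-hard. $\mathit{TLIM}$ is $\Sigma^1_2$-hard, even on inputs belonging to $\mathit{TFB}$.*

*Proof.* A *pair* of length $n$ is an element $(\sigma,\tau)\in\{0,1\}^n\times\mathbb N^n$. A *tree* is a set of pairs that contains the empty pair and is closed under initial segments. Write $\alpha|n$ for the first $n$ entries of a sequence. Call a tree $T$ *good* if
$$\exists\alpha\in\{0,1\}^\omega\ \ \forall\beta\in\mathbb N^\omega\ \ \exists n\colon\ (\alpha|n,\beta|n)\notin T .$$
We use two standard consequences of Kleene's normal form theorem [11, Chapter 16]. Well-foundedness of decidable trees on $\mathbb N$ is $\Pi^1_1$-hard, and goodness of decidable trees of pairs is $\Sigma^1_2$-hard. In the latter, $\alpha$ may be taken binary because a function can be coded by its graph.

Given $T$, the hypotheses are $h_0$, $r^*$, and all pairs.

| hypothesis | concept |
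|---|---|
| $h_0$ | $\{z\}$ |
| the empty pair | $\{u_0,u'_0\}$ |
| $(\sigma,\tau)$ of length $n\ge1$ | $\{g,u_n,x_{n,1-\sigma_n}\}$ |
| $r^*$ | $\emptyset$ |

All pairs are successors of $h_0$. The successors of a pair in $T$ are all its extensions by one entry. The only successor of a pair outside $T$ is $r^*$.

The concept of $h_0$ needs no teaching, and the concept of a pair is taught by the single example $u_0$ or $x_{n,1-\sigma_n}$. So only the target $\emptyset$ matters. We first show that it is teachable in the limit without feedback iff $T$ is good.

For $\alpha\in\{0,1\}^\omega$ consider the sequence
$$g,\ z,\quad x_{1,\alpha_1},\ u_0,\ u'_0,\quad x_{2,\alpha_2},\ u_1,\quad x_{3,\alpha_3},\ u_2,\ \dots\tag{1}$$
After $g,z$ every learner holds the empty pair, the only member of $Nb(h_0)$ with error 0. Suppose a learner holds $(\alpha|n,\tau)$ at the start of the block beginning with $x_{n+1,\alpha_{n+1}}$. That example causes no move. It leaves the extensions with new bit $\alpha_{n+1}$ at error 1 and raises the error of the other extensions to 2. The rest of the block raises the error of $(\alpha|n,\tau)$ to 2 and does not affect its successors. So the learner moves to an extension with new bit $\alpha_{n+1}$ if its pair is in $T$, and to $r^*$ otherwise. If $\alpha$ witnesses that $T$ is good, then (1) succeeds on every learner.

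Now let $T$ not be good, and fix any infinite sequence of examples. Let $\alpha_n=b$ if $x_{n,b}$ is the first of $x_{n,0},x_{n,1}$ to occur, and let $\alpha_n=0$ if neither occurs. Choose $\beta$ with $(\alpha|n,\beta|n)\in T$ for all $n$. In every round, $(\alpha|n,\beta|n)$ has least error among the pairs of length $n$. Hence $(*)$ applies to the set consisting of $h_0$ and these pairs, and the sequence fails. This proves the equivalence, and with it the $\Sigma^1_2$-hardness of $\mathit{TLIM}$.

To obtain inputs in $\mathit{TFB}$, replace $T$ by the tree $T'$ that contains the empty pair and the following pairs:

- those with $\sigma_1=0$ that belong to $T$ after the first entries of $\sigma$ and $\tau$ are deleted;
- those with $\sigma_1=1$ that have length 1 or satisfy $\sigma_2\not\equiv\tau_1\pmod 2$.

Every $\alpha$ with $\alpha_1=1$ is defeated by $\beta_1=1-\alpha_2$. So $T'$ is good iff $T$ is. A teacher with feedback, however, can follow (1) with $\alpha_1=1$, observe $\tau_1$, and choose $\alpha_2=\tau_1\bmod2$. The learner then leaves $T'$ and reaches $r^*$ in the next block.

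Finally, given a decidable tree $T_0$ on $\mathbb N$, let $T$ consist of all pairs $(\sigma,\tau)$ with $\tau\in T_0$. If $T_0$ is well-founded, then $T$ is good, and the input belongs to $\mathit{TLIM}\subseteq\mathit{TFB}$. If $T_0$ has an infinite path $\beta$, let $Z$ consist of $h_0$ and all pairs of the form $(\sigma,\beta|n)$. The concept of a pair does not depend on its second component. Hence $(*)$ applies against every teacher, and the input is not in $\mathit{TFB}$. ∎

Facts 9–11 establish the following classification.

THEOREM 12. *$\mathit{TFIN}$ is $\Pi^0_4$-complete, $\mathit{TLIM}$ is $\Sigma^1_2$-complete, and $\mathit{TFB}$ is $\Pi^1_1$-complete.*

This implies both the undecidability result and the strictness of the inclusions $\mathit{TFIN}\subset\mathit{TLIM}\subset\mathit{TFB}$ from [1]. It also shows that the middle notion is the hardest to decide.

## 6. Conclusion and Further Research

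On finite classes, all three notions of teachability are PSPACE-complete, but for different reasons. With feedback, teaching takes polynomially many rounds, and the difficulty comes from the alternation between teacher and learner. Without feedback, the difficulty comes from coordinating all learners over exponentially many rounds. On infinite classes the three notions have different complexities.

Our finite constructions use directed neighborhood graphs of unbounded degree. It remains open whether PSPACE-hardness persists for relations determined by the concepts themselves, for example when a mind change may alter at most a given number of labels. The results without feedback also use the convention that a repeated example counts only once. If errors were counted with multiplicity, even a finite class would give rise to infinitely many positions, and the proof of Theorem 1 would no longer apply. We do not know whether teachability is decidable in that variant.
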